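# The Exact Trade-off between Data and Computation in Classification from Triplets and Other Weak Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly supervised methods commonly turn their data into weighted single instances and pass them to a supervised learner. This works with any model, but for triplet comparisons the resulting guarantee diverges as the classes become balanced. We determine the exact limits of this approach for every finite form of feedback $Z$ on the labels $Y=(Y_1,\dots,Y_m)$ of independent instances. Given $\alpha\ln|\mathcal H|$ tuples and a finite model $\mathcal H$ containing the target, the worst-case amount of supervised training needed before any classifier beats chance is $|\mathcal H|^{\theta(\alpha)+o(1)}$, where
$$\theta(\alpha)=\inf_U\Big\{\alpha I(Y;U\mid Z)\;:\;\alpha\sum_i I(Y_i;Z,U)\ge1\Big\}.$$
The lower bound is unconditional and covers adaptive methods. It follows that a tuple is worth exactly $\sum_iI(Y_i;Z)$ nats to an efficient learner, although it contains $I(Y;Z)$ nats. Assuming indistinguishability obfuscation, this threshold holds even against polynomial-time learners that can read the code of an approximate supervised solver. For triplets, efficient learning near balance needs asymptotically $3\ln|\mathcal H|/(2(\pi_+-\pi_-)^2)$ comparisons. At balance the optimal cost is $|\mathcal H|^{1/3+o(1)}$, and more data do not lower it.

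## 1 Introduction

Annotators often find it easier to compare instances than to name their classes. Cui et al. (2019) showed that a binary classifier can be trained from passive triplet comparisons alone. They break each triplet into single instances, compute the class proportions at each position, and rewrite the classification risk as a weighted sum of ordinary losses. Training then becomes a supervised problem, so the method does not depend on the model. The same recipe is used throughout weakly supervised learning.

The recipe has a visible defect. The error bound of Cui et al. has a pole at the class prior $\pi_+=1/2$, where no single position carries information about the feedback. The data are still informative there. Bao et al. (2022) showed for pairs that a loss involving two instances at once recovers the decision boundary at any prior. Minimizing such a loss, however, is no longer a supervised problem.

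This leaves open how much a comparison is worth to a learner that must be efficient and work with any model. Better weights might reduce the pole. Repeated training on pseudo-labels, random restarts, or a few true labels might remove it. We answer these questions with matching upper and lower bounds, for any number of classes and any finite feedback on tuples.

**Contributions.** We charge a learner for the examples it submits to an empirical risk minimization (ERM) routine. The optimal strategy is to guess a compressed description of the hidden labels and train once for each guess. Our results are as follows.

- We find the exact exponent of the training cost as a function of the sample size (Theorems 1 and 3). One ERM call beats chance above $\ln|\mathcal H|/\sum_iI(Y_i;Z)$ tuples. Below this threshold the cost is exponential in $\ln|\mathcal H|$.
- Under a cryptographic assumption, we prove the same threshold without any black-box restriction (Theorem 4).
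- We evaluate the exponent for triplets. This gives the exact height of the pole, a cube-root law, and the effects of annotator noise and added labels (Corollaries 1 and 2).

## 2 Related Work

Risk rewriting has been developed for similar pairs (Bao et al., 2018), two unlabeled sets (Lu et al., 2019), and many other settings unified by Chiang and Sugiyama (2023). Zhang et al. (2020) introduced the general model of aggregate observations that we use. Wei et al. (2023) gave a pointwise method for it whose weights depend on the current classifier. These works study consistency and estimation error, and do not bound the cost of training from below.

Computational barriers in weak supervision are known for sparse Gaussian models with noisy labels (Yi et al., 2016) and for label proportions (Fish and Reyzin, 2017). Hazan and Koren (2016) found a square-root law for online learning with an optimization oracle. Okoroafor (2026) hides planted hypotheses from an ERM oracle among random ones in a lower bound for multicalibration. Our hard model uses the same device. To our knowledge, an exact trade-off between samples and computation for general weak supervision is new.

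The quantities in our formula come from information theory. The sum $\sum_iI(Y_i;Z)$ is the rate of bit-interleaved coded modulation (Caire et al., 1998). The optimization over $U$ is a section of the rate region of Gray and Wyner (1974). Running a decoder on many guesses goes back to Chase (1972), and Nguyen et al. (2011) analyzed it with rate–distortion theory. In our setting the upper bound must hold for an arbitrary model, and the lower bound must hold for arbitrary adaptive queries.

Our cryptographic proof uses punctured programs (Sahai and Waters, 2014). It also uses the idea of replacing a proximity test by list decoding and an equality test (Juels and Sudan, 2006; Ishai et al., 2023). The added difficulty is that the learner chooses which points are tested, out of a superpolynomial domain.

## 3 Learning from Weakly Labeled Tuples

This section defines the cost of learning and the data, and then presents the optimal learner.

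### 3.1 Preliminary

Let $\mathcal Y$ be a finite set of at least two labels. Let $\pi$ be a class prior with smallest mass $\pi_{\min}>0$ and entropy $H(\pi)$. Information is measured in nats.

A *task* consists of a distribution of instances $X$, a model $\mathcal H$ of at most $e^k$ classifiers, and a target $f\in\mathcal H$ with $f(X)\sim\pi$. All limits are taken as $k\to\infty$. The risk of a classifier is $R(h)=\Pr(h(X)\ne f(X))$, and its advantage over chance is
$$\operatorname{adv}(h)=\sum_{a,y\in\mathcal Y}\big|\Pr(h(X)=a,\,f(X)=y)-\Pr(h(X)=a)\,\pi(y)\big|.$$
The advantage does not depend on the names of the classes.

The learner accesses $\mathcal H$ through an ERM oracle. A *query* $w$ of size $B\ge1$ consists of any points $x_1,\dots,x_B$ and any reward vectors $w_1,\dots,w_B\in\mathbb R^{\mathcal Y}$. The oracle returns a maximizer of
$$w(h)=\sum_{j=1}^Bw_j(h(x_j))$$
over $\mathcal H$. Ties are broken by a fixed order that is part of the task. Queries can express every pointwise loss, including losses with negative weights.

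The *cost* of a learner is the total size of its queries. Everything else is free, including evaluating the returned classifiers at any point.

### 3.2 Generation Process of Weakly Labeled Tuples

A *scheme* is a fixed tuple size $m$ and a channel from $\mathcal Y^m$ to a finite set. Instances $X_1,\dots,X_m$ are drawn independently. Their labels $Y_i=f(X_i)$ enter the channel, which produces the feedback $Z$. The learner knows $\pi$ and the scheme, and receives $n$ independent copies of $(X_1,\dots,X_m,Z)$. We write $P_z$ for the law of $Y=(Y_1,\dots,Y_m)$ given $Z=z$.

For the triplets of Cui et al., $Z=1$ when the annotator flips the triplet, which happens when $Y_a=Y_c\ne Y_b$. Noisy labels, same/different pairs, multiple-instance bags and label proportions are also schemes. We call
$$C=\sum_{i=1}^mI(Y_i;Z)$$
the *pointwise information* of the scheme. Since the labels are independent, $C\le I(Y;Z)\le mH(\pi)$.

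### 3.3 Learning by Guessing Hints

A *hint* is a finite-valued random variable $U$ jointly distributed with $(Y,Z)$. Its price and its gain are
$$D(U)=I(Y;U\mid Z),\qquad G(U)=\sum_iI(Y_i;Z,U)=C+\sum_iI(Y_i;U\mid Z).$$
For $\alpha>1/(mH(\pi))$, define
$$\theta(\alpha)=\inf\{\alpha D(U):\alpha G(U)\ge1\}.\tag{1}$$
A constant hint gives $\theta(\alpha)=0$ when $\alpha C\ge1$. Otherwise $\theta(\alpha)\ge(1-\alpha C)/m>0$, because $G\le C+mD$.

If an independent coin, recorded in the hint, selects one of two hints, then $D$ and $G$ are averaged. When $C=0$, mixing with a constant hint therefore shows that $\theta(\alpha)$ decreases, as $\alpha\to\infty$, to
$$\theta_\infty=\inf\{D(U)/G(U):G(U)>0\}.$$

The learner never sees a hint. For each tuple $t$, it guesses $u_t$ independently from the law of $U$ given $Z=z_t$. It then submits the query
$$w(h)=\sum_{t=1}^n\sum_{i=1}^m\ln\left(\frac{\Pr\big(Y_i=h(x_{t,i})\mid Z=z_t,\,U=u_t\big)}{\pi(h(x_{t,i}))}+\frac1k\right),\tag{2}$$
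and repeats with new guesses.

**Theorem 1.** *Let $\alpha>1/(mH(\pi))$, $n=\lceil\alpha k\rceil$ and $\delta>0$. There are $\gamma>0$ and a nonadaptive learner of cost at most $e^{(\theta(\alpha)+\delta)k}$ with the following property. On every task, with probability $1-o(1)$, one of the oracle's answers has advantage at least $\gamma$.*

*If $\alpha C>1$, one call with a constant hint suffices, and $\gamma=\pi_{\min}^2(1-1/(\alpha C))$. In this case every $h\in\mathcal H$ with $w(h)\ge w(f)-o(k)$ has this advantage.*

Appendix A contains the proof.

For comparison, a learner that can optimize losses on whole tuples needs only $\alpha>1/I(Y;Z)$. To see this, apply Theorem 1 with each tuple treated as one instance. The advantage of $h$ on tuples is at most $m\operatorname{adv}(h)$.

With two classes, a small advantage can be turned into a small risk.

**Theorem 2.** *Let $\mathcal Y=\{+1,-1\}$ and $I(Y;Z)>0$. For $\gamma,\varepsilon\in(0,1)$ there is a constant $c$ such that the following holds. Suppose a list of members of $\mathcal H$ contains one with advantage at least $\gamma$. Then $ck$ further tuples and two calls of size $O(k)$ yield a classifier $g$ with $\min\{R(g),R(-g)\}\le\varepsilon$, with probability $1-o(1)$. For triplets, one value of $c$ serves all $\pi_+\in[1/3,2/3]$.*

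Appendix B contains the proof.

## 4 Lower Bounds

### 4.1 Learners That Use an ERM Oracle

We hide the target among random classifiers. A query finds the target only if it falls in a halfspace of very small prior probability. The first lemma says that this probability is controlled by one-point marginals, uniformly over the dimension and the rewards.

For a finite domain $\mathcal X$, let $\Pi=\pi^{\otimes\mathcal X}$. For a distribution $q$ on labelings with one-point marginals $q_x$, put
$$L(q)=\sum_x\mathrm{KL}(q_x\|\pi).$$
The mean score $\mathbb E_qw$ also depends only on these marginals.

**Lemma 1.** *For every $\eta>0$ there is $c=c(\eta,\pi)$ such that, for all $\mathcal X$, $w$ and $q$,*
$$\Pi\{g:w(g)\ge\mathbb E_qw\}\ge\exp\big(-(1+\eta)L(q)-c\big).$$

The second lemma is a dual form of (1).

**Lemma 2.** *For $\alpha>1/(mH(\pi))$ there are $s\in[0,1]$ and a function $\varphi$ with $\mathbb E\varphi(Y,Z)\le(s-\theta(\alpha))/\alpha$ such that*
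$$s\sum_i\mathrm{KL}(Q_i\|\pi)-\mathrm{KL}(Q\|P_z)\le\mathbb E_{y\sim Q}\,\varphi(y,z)\tag{3}$$
*for all $z$ and all $Q\ll P_z$, where $Q_i$ are the marginals of $Q$. If $C=0$, then (3) also holds with $s=\theta_\infty$ and $\varphi=0$.*

The lemmas are proved in Appendices C and D. Together they show that Theorem 1 is optimal.

**Theorem 3.** *For each $\pi$ and $k$ there is a distribution over tasks with the following property. Fix any scheme, $\alpha>1/(mH(\pi))$ and $\delta,\gamma>0$. Suppose a randomized adaptive learner receives $\lceil\alpha k\rceil$ tuples, has cost at most $e^{(\theta(\alpha)-\delta)k}$, and outputs up to $e^k$ arbitrary classifiers. Then, with probability $1-o(1)$, all of them have advantage below $\gamma$.*

*If $C=0$, the same holds for every sample size $n\le e^k$, with $\theta_\infty$ in place of $\theta(\alpha)$.*

Appendix E contains the proof. The theorem covers every way of combining reweighting, pseudo-labeling, boosting and restarts around a supervised learner.

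### 4.2 Learners That Can Read the Solver

A learner with white-box access might do better, for example by optimizing a triplet loss directly. We show that in the worst case it faces the same threshold.

Call a query *moderate* if its points are distinct, its size is at most $k\ln k$, and its rewards lie in $[-\ln k,\ln k]$. A *solver* for a task is a randomized circuit of size $\operatorname{poly}(k)$ with the following guarantee. On each moderate query, with probability $1-o(1)$, it returns a circuit for some $h\in\mathcal H$ with $w(h)\ge w(f)-o(k)$. When the sampled instances are distinct, the one-call learner of Theorem 1 needs only a solver.

An *indistinguishability obfuscator* $i\mathcal O$ is an efficient randomized compiler that preserves the function of a circuit. Its outputs on two equivalent circuits of equal size are computationally indistinguishable.

**Assumption 1.** An indistinguishability obfuscator and an injective one-way function exist with subexponential security. That is, for some $\varepsilon_0>0$ and all large security parameters $\lambda$, circuits of size $2^{\lambda^{\varepsilon_0}}$ break either primitive with advantage at most $2^{-\lambda^{\varepsilon_0}}$.

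Jain et al. (2021) construct such an obfuscator from well-studied assumptions.

**Theorem 4.** *Under Assumption 1, for each $\pi$ and $\delta\in(0,1)$ there is a distribution over tasks with solvers that has the following property. Fix any scheme and any $n\le\operatorname{poly}(k)$ with $nC\le(1-\delta)k$. Every polynomial-size learner that receives $n$ tuples and the description of the solver outputs a circuit $h$ with $\mathbb E\operatorname{adv}(h)=o(1)$.*

Appendix F contains the proof. The sampled instances of these tasks are distinct with probability $1-o(1)$. Hence, when $C>0$, their polynomial-time sample threshold is exactly $k/C$.

## 5 On Class Prior

We now evaluate the exponent for binary triplets. Let $\mathsf h$ be the binary entropy and $\Delta=\pi_+-\pi_-$. The flip probability is $\pi_+\pi_-$, even after conditioning on $Y_a$ alone or on $Y_c$ alone. It is $\pi_-^2$ given $Y_b=+1$, and $\pi_+^2$ given $Y_b=-1$. Therefore
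$$I(Y;Z)=\mathsf h(\pi_+\pi_-),\qquad C=\mathsf h(\pi_+\pi_-)-\pi_+\mathsf h(\pi_-^2)-\pi_-\mathsf h(\pi_+^2)=\tfrac23\Delta^2+O(\Delta^4).$$

| Triplets per nat of $\ln\lvert\mathcal H\rvert$ to beat chance | $\pi_+=0.7$ | $\pi_+=0.6$ | $\pi_+=0.5$ |
|---|---|---|---|
| Sufficient with unlimited computation, $1/I(Y;Z)$ | 1.95 | 1.81 | 1.78 |
| Threshold at polynomial cost, $1/C$ | 10.6 | 38.6 | $\infty$ |

**Corollary 1.** *For binary triplets and $\alpha\ge1/(C+3\pi_+\pi_-H(\pi))$,*
$$\theta(\alpha)=\tfrac13\max\{1-\alpha C,\,0\}.$$
*Moreover, fix $\varepsilon\in(0,1/3)$. The worst-case number of triplets needed to reach risk $\varepsilon$ at polynomial cost, up to swapping the classes, is*
$$(1+o(1))\,\frac{3k}{2(\pi_+-\pi_-)^2},$$
*where first $k\to\infty$ and then $\pi_+\to1/2$.*

In the stated range and below the threshold, the optimal cost is therefore $(|\mathcal H|e^{-nC})^{1/3}$ up to subexponential factors. The bound of Cui et al. grows like $1/|\Delta|$, which corresponds to a sample size of order $1/\Delta^2$. This order cannot be improved by any efficient reduction to supervised learning.

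### 5.1 Balanced Classes

**Corollary 2.** *Let $\pi_+=1/2$.*

1. *For triplets, $\theta(\alpha)=1/3$ for all $\alpha\ge4/(3\ln2)$.*
2. *Suppose each label is flipped independently with probability $(1-\rho)/2$ before the comparison, where $0<\rho\le1$. Then $\theta_\infty=1/(1+2\rho^2)$.*
3. *If $Z$ is the product of $m\ge2$ labels, then $\theta_\infty=1-1/m$. Same/different pairs thus have exponent $1/2$.*
4. *Suppose each triplet comes with a fourth instance whose label is shown with probability $\lambda$. Then $\theta(\alpha)=\frac13\max\{1-\alpha\lambda\ln2,\,0\}$ for $\alpha\ge4/(3\ln2)$.*

Both corollaries are proved in Appendix G.

By Theorem 2, the exponents in the first three parts are also those of reaching a small risk when data are plentiful. The last part says that with $\ell$ true labels the cost is about $(|\mathcal H|/2^\ell)^{1/3}$. At polynomial cost, balanced triplets do not reduce the leading-order number of labels needed to beat chance.

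## 6 Conclusion

We determined the exact trade-off between weakly labeled data and supervised training. Efficient learning starts when the accumulated pointwise information reaches $\ln|\mathcal H|$, and (1) gives the cost of any shortfall.

The results are worst-case statements about finite models that contain the target. Below the threshold, the exact exponent concerns producing a list with a classifier that beats chance. We have not determined the best constant for the extra data in Theorem 2, and Theorem 4 gives the threshold but not the exponent. Instance-dependent noise also remains open.

## A Proof of Theorem 1

The hint $U=Y$ has gain $mH(\pi)>1/\alpha$. Mixing a little of it into a nearly optimal hint gives a hint with $\alpha G>1$ and $\alpha D\le\theta(\alpha)+\delta/2$. The learner makes $\lceil e^{(\theta(\alpha)+3\delta/4)k}\rceil$ guesses, each costing $mn$. If $\alpha C>1$, it uses the constant hint and one guess instead.

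Call a guess *good* if the empirical law of $(y_t,z_t,u_t)$ is within $n^{-1/3}$ of the law of $(Y,Z,U)$ in every cell, and puts no mass on null cells. With probability $1-o(1)$, the empirical law of $(y_t,z_t)$ is within $n^{-2/5}$ of its mean. Given such data, round the conditional law of $U$ given $(Y,Z)$ to an attainable conditional type. By the multinomial formula, a guess has this type with probability $e^{-nD-o(n)}$, and it is then good. Hence some guess is good with probability $1-o(1)$.

Condition on all labels, feedback and guesses, and let $w$ be the query (2) for the first good guess. The instances remain independent, each with its class-conditional law. Goodness gives
$$w(f)\ge nG-o(n).\tag{4}$$

Write $V=(Z,U)$ and $r_i(a,v)=\Pr(Y_i=a\mid V=v)/\pi(a)$. Let $\kappa_i(a,y)$ be the covariance of $r_i(a,V)$ and $r_i(y,V)$. Both variables have mean one, and $\sum_y\pi(y)r_i(y,V)=1$. Bayes' rule and Pinsker's inequality give
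$$\mathbb E[r_i(a,V)\mid Y_i=y]=1+\kappa_i(a,y),\qquad\sum_y\pi(y)\kappa_i(a,y)=0,\qquad|\kappa_i(a,y)|\le\frac{I(Y_i;V)}{2\pi_{\min}^2}.$$
Using independence, then $\ln x\le x-1$, then goodness, we obtain uniformly in $h$
$$\begin{aligned}\ln\mathbb Ee^{w(h)}&\le\sum_{t,i}\Big(\sum_a\Pr(h=a\mid f=y_{t,i})\,r_i(a,v_t)-1+\frac1k\Big)\\&=n\sum_i\sum_{a,y}\Pr(h=a,f=y)\,\kappa_i(a,y)+o(n)\\&\le\frac{nG\operatorname{adv}(h)}{2\pi_{\min}^2}+o(n).\end{aligned}$$

Put $\gamma=\pi_{\min}^2(1-1/(\alpha G))$. For $\operatorname{adv}(h)<\gamma$, the last expression is at most $(nG-k)/2+o(n)$. By Markov's inequality and a union bound, the probability that some such $h\in\mathcal H$ scores at least $nG-o(n)$ is at most
$$\exp\big(-(nG-k)/2+o(n)\big)=o(1).$$
Together with (4), this proves both statements. ∎

## B Proof of Theorem 2

Let $b(h)=\Pr(h=1\mid f=1)-\Pr(h=1\mid f=-1)$. Then
$$\operatorname{adv}(h)=4\pi_+\pi_-|b(h)|\le|b(h)|,\qquad R(h)\le1-b(h),\qquad b(f)=1.$$
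The products $\prod_{i\in A}(Y_i-\Delta)$, for $A\subseteq[m]$, form a basis of the functions of $Y$. Since $Z$ depends on $Y$, there are $z$ and $A\ne\emptyset$ with
$$\beta=\mathbb E\Big[\mathbf 1\{Z=z\}\prod_{i\in A}(Y_i-\Delta)\Big]\ne0.$$
For triplets, $4Z=1+Y_aY_c-Y_aY_b-Y_bY_c$. We can therefore take $z=1$ and $A=\{a,c\}$, which gives $\beta=4\pi_+^2\pi_-^2$.

Fix $j\in A$, let $X'$ be the instances of a second tuple, and define
$$T(h,g)=\mathbf 1\{Z=z\}\,\big(g(X_j)-g(X_j')\big)\prod_{i\in A\setminus\{j\}}\big(h(X_i)-h(X_i')\big).$$
Since $\mathbb E[g(X_i)-g(X_i')\mid Y]=b(g)(Y_i-\Delta)$, we have $\mathbb ET(h,g)=\beta\,b(g)\,b(h)^{|A|-1}$.

Let $\tau=\varepsilon\gamma^m/(6m)$. By Hoeffding's inequality, $O(4^mk/(\beta\tau)^2)$ tuples make the empirical mean $\hat T$ accurate to $|\beta|\tau$ on all of $\mathcal H^2$, with probability $1-o(1)$.

Choose $h$ in the list to maximize $|\hat T(h,h)|$. Then $|b(h)|^{|A|}\ge\gamma^m-2\tau\ge\gamma^m/2$. The map $g\mapsto\hat T(h,g)$ is a query, so two calls maximize and minimize it. Comparing with $f$, one of the two answers has $b(g)\ge1-4\tau/\gamma^m$. Output the answer with the larger $|\hat T(g,g)|$. It satisfies
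$$|b(g)|\ge|b(g)|^{|A|}\ge1-4m\tau/\gamma^m-2\tau\ge1-\varepsilon.\qquad∎$$

## C Proof of Lemma 1

Merge repeated points, so that $w(g)=\sum_xw_x(g(x))$. Choose a small $p\le\pi_{\min}/2$ with $1/p$ an integer.

Suppose $q_x$ has a mass below $p$. Then $\mathrm{KL}(q_x\|\pi)\ge\pi_{\min}^2/2$ by Pinsker's inequality. Round all its masses down to multiples of $p$, and give the remainder to a label maximizing $w_x$. Since $\mathrm{KL}(\cdot\|\pi)$ is uniformly continuous, we can choose $p=p(\eta,\pi)$ so that this multiplies the divergence by at most $1+\eta/2$. Leave the other marginals unchanged.

Let $q'$ be the product of the resulting marginals, and put $L'=L(q')$. Then $L'\le(1+\eta/2)L(q)$ and $\mathbb E_{q'}w\ge\mathbb E_qw$. Every positive mass of every $q'_x$ is at least $p$.

Under $q'$, the variable $S=w(g)-\mathbb E_{q'}w$ is a sum of independent centered terms $\xi_x$ with $\xi_x^2\le\mathbb E\xi_x^2/p$. Thus $\mathbb ES^4\le(4/p)(\mathbb ES^2)^2$. If $S$ is not almost surely zero, Cauchy–Schwarz and Hölder give
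$$q'(S\ge0)\ge\frac{(\mathbb E|S|/2)^2}{\mathbb ES^2}\ge\frac{(\mathbb ES^2)^2}{4\,\mathbb ES^4}\ge\frac p{16}.$$
If $S$ is almost surely zero, the bound $q'(S\ge0)\ge p/16$ is trivial.

The variable $\ln(q'(g)/\Pi(g))$ has mean $L'$ and variance at most $c_1L'$, with $c_1=c_1(\pi)$. Indeed, the variance of each coordinate is bounded on the simplex and is $O(\|q'_x-\pi\|^2)$ near $\pi$, so Pinsker's inequality applies. By Chebyshev's inequality, this variable exceeds $L'+\sqrt{32c_1L'/p}$ with probability at most $p/32$. Changing measure,
$$\Pi(S\ge0)\ge\frac p{32}\exp\Big(-L'-\sqrt{32c_1L'/p}\Big).$$
The square root is at most $\eta L(q)/2+O_{\eta,\pi}(1)$. ∎

## D Proof of Lemma 2

For $g\le mH(\pi)$, let $\mathsf D(g)=\inf\{D(U):G(U)\ge g\}$. This function is nondecreasing, and it is convex because hints can be mixed. Let $s\ge0$ be a subgradient at $1/\alpha$. Every hint then satisfies
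$$sG(U)-D(U)\le(s-\theta(\alpha))/\alpha.\tag{5}$$
Every hint also satisfies
$$H(Y\mid Z)-D(U)=H(Y\mid Z,U)\le\sum_iH(Y_i\mid Z,U)=mH(\pi)-G(U).$$
Since $\mathsf D(mH(\pi))\le H(Y\mid Z)$, the chord of $\mathsf D$ from $1/\alpha$ to $mH(\pi)$ has slope at most one. Hence $s\le1$.

Let $F_z(Q)$ be the left side of (3), and let $\bar F_z$ be its concave envelope on the simplex $\{Q\ll P_z\}$. Choosing a hint is the same as writing each $P_z$ as a finite mixture of posteriors $Q$. Under this correspondence, $sG-D$ is the mean of $F_Z(Q)$. So (5) gives $\mathbb E\bar F_Z(P_Z)\le(s-\theta(\alpha))/\alpha$.

The point $P_z$ lies in the relative interior of its simplex. Therefore $\bar F_z$ has an affine majorant that touches it at $P_z$. Writing this majorant as $Q\mapsto\mathbb E_Q\varphi(\cdot,z)$ proves the first claim.

Now let $C=0$, so that all marginals of $P_z$ equal $\pi$. Fix $z$ and $Q$. Consider the hint that splits $P_z$ into $Q$, with weight $t$, and $(P_z-tQ)/(1-t)$, and that is constant for other feedback values. As $t\to0$,
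$$D=t\Pr(Z=z)\,\mathrm{KL}(Q\|P_z)+O(t^2),\qquad G=t\Pr(Z=z)\sum_i\mathrm{KL}(Q_i\|\pi)+O(t^2).$$
The inequality $\theta_\infty G\le D$ now gives (3) with $\varphi=0$. The hint $U=Y$ shows that $\theta_\infty\le1$. ∎

## E Proof of Theorem 3

**The model.** Let $|\mathcal X|=\lceil e^{3k}\rceil$. Draw a family $\mathcal G$ of $N=\lfloor e^k\rfloor-1$ independent labelings from $\Pi$. For a query $w$, put
$$E_w=\Big\{g:w(g)>\max_{g'\in\mathcal G}w(g')\Big\}.$$
We use the $\epsilon$-net theorem (Blumer et al., 1989). For a set system of VC dimension $v$ and $N\ge8/\epsilon$, it says that $N$ independent samples miss some set of measure greater than $\epsilon$ with probability at most $2(2N+1)^v2^{-\epsilon N/2}$.

For a fixed list of $B$ points, the sets $\{g:w(g)>\tau\}$ are halfspaces, of VC dimension at most $|\mathcal Y|B+1$. Take a union bound over the $|\mathcal X|^B$ lists and over $B$. This shows that for some $c_0=c_0(|\mathcal Y|)$ we can fix $\mathcal G$ with
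$$\Pi(E_w)\le c_0Bke^{-k}\quad\text{for every query of size }B.\tag{6}$$

Draw $f\sim\Pi$ and let $\mathcal H=\mathcal G\cup\{f\}$, with ties broken in favor of $\mathcal G$. Spread the mass $\pi(y)$ uniformly over $f^{-1}(y)$. In the event that $f$ misses a label, which has probability $o(1)$, use any valid task.

The expected total variation distance between this instance distribution and the uniform one is $O(|\mathcal X|^{-1/2})$. Since $n\le e^k$, we lose only $o(1)$ in probability by treating the sampled points as uniform, distinct and independent of $f$. Given the data, the law $\mathbb P$ of $f$ is then a product. Its factors are $P_{z_t}$ on tuple $t$ and $\pi$ on each remaining point.

**One query.** Write $\theta$ for the claimed exponent, and take $s$ and $\varphi$ from Lemma 2. Let $g_t$ denote the labels that $g$ gives to tuple $t$, and define
$$A=\Big\{g:\sum_t\varphi(g_t,z_t)\le(s-\theta+\delta/2)k\Big\}.$$
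By the law of large numbers, $f\in A$ with probability $1-o(1)$. In the statement for $C=0$ we have $s=\theta$ and $\varphi=0$, so $A$ contains every labeling, whatever $n$ is.

Fix the data and a query of size $B$ with $\mathbb P(E_w\cap A)>0$. Let $\nu$ be $\mathbb P$ conditioned on $E_w\cap A$. Relative entropy with respect to a product measure is superadditive. Combining this with (3) and $s\le1$,
$$\begin{aligned}-\ln\mathbb P(E_w\cap A)=\mathrm{KL}(\nu\|\mathbb P)&\ge\sum_t\mathrm{KL}(\nu_t\|P_{z_t})+\sum_{x\text{ unsampled}}\mathrm{KL}(\nu_x\|\pi)\\&\ge sL(\nu)-(s-\theta+\delta/2)k.\end{aligned}$$
Since $\nu$ is supported on $E_w$, the set $\{g:w(g)\ge\mathbb E_\nu w\}$ lies in $E_w$. Lemma 1 with $\eta=\delta/4$, together with (6), gives
$$L(\nu)\ge(1-\delta/4)k-\ln B-O(\ln k).$$
Therefore
$$\mathbb P(E_w\cap A)\le B\exp\big(-(\theta-3\delta/4)k+O(\ln k)\big).\tag{7}$$

**All queries.** Run the learner with the oracle for $\mathcal G$ alone, stopping it if it would exceed its budget. Its queries and outputs are then determined by the data and its coins. This run agrees with the true run unless $f\in E_w$ for one of these queries. Summing (7), this event has probability at most $o(1)+e^{-\delta k/4+O(\ln k)}=o(1)$.

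The outputs of the run with $\mathcal G$ are independent of $f$ on the unsampled points. For each output $h$ and each $a,y$, Hoeffding's inequality gives
$$\Big|\frac1{|\mathcal X|}\sum_x\mathbf 1\{h(x)=a\}\big(\mathbf 1\{f(x)=y\}-\pi(y)\big)\Big|\le|\mathcal X|^{-1/4}+\frac{mn}{|\mathcal X|},$$
except with probability $2\exp(-2\sqrt{|\mathcal X|})$. A union bound over the $e^k$ outputs shows that all of them have advantage $o(1)$. ∎

## F Proof of Theorem 4

### F.1 Parameters and Tools

Put $\eta=\delta/5$ and
$$M=\lfloor k\ln k\rfloor,\quad b=\lfloor\tfrac12\log_2k\rfloor,\quad J=\lceil\tfrac12\log_2\log_2k\rceil,\quad d=b2^J,\quad W=\big\lceil2^{\sqrt{\log_2k}/10}\big\rceil.$$
The domain is $\{0,1\}^d$, where $d=\Theta(\ln^{3/2}k)$. The number $W$ is $k^{o(1)}$, and it eventually exceeds every fixed power of $\ln k$.

Unless stated otherwise, the security parameter is $k$. Finite distributions are sampled with $k$ bits of precision, and the resulting errors of $O(2^{-k})$ per draw are absorbed below. *Negligible* means $k^{-\omega(1)}$. We use three tools.

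**Pseudorandom functions.** Assumption 1 gives puncturable pseudorandom functions (Sahai and Waters, 2014). A key punctured at some points still evaluates the function elsewhere, and the values at those points look uniform given that key. It also gives pseudorandom permutations of $\{0,1\}^d$ with negligible distinguishing advantage (Luby and Rackoff, 1988).

**List decoding** (Guruswami and Sudan, 1999). Give the points $v\in\mathbb F^2$ nonnegative integer weights $N(v)$, not all zero, where $\mathbb F$ has characteristic two. One can list all polynomials of degree at most $W$ whose graph has weight at least $2(W\sum_vN(v)^2)^{1/2}$. This takes deterministic time polynomial in $W$, $\sum_vN(v)$ and $\log|\mathbb F|$.

**Locks.** Let $r$ be a uniform string of length between $W$ and $k$, and let $\mathbf 1_r$ be its indicator function. Then the *lock* $i\mathcal O(\mathbf 1_r)$ and the *null lock* $i\mathcal O(0)$ can be distinguished by polynomial-size circuits only with negligible advantage.

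We recall the argument, which is due to Boyle et al. (2014). A successful distinguisher would have an inverse-polynomial gap in acceptance probability for an inverse-polynomial fraction of the strings $r$. Let $\psi$ be the injective one-way function. The circuit $r'\mapsto\mathbf 1\{\psi(r')=\psi(r),\ r'_i=1\}$ is equivalent to $\mathbf 1_r$ if $r_i=1$, and to $0$ otherwise. Estimating the acceptance probability on its obfuscations therefore recovers each bit of $r$ from $\psi(r)$. This contradicts Assumption 1, because $2^{W^{\varepsilon_0}}$ is superpolynomial in $k$.

### F.2 The Task and Its Solver

Let $f(x)$ be drawn from $\pi$ using the pseudorandom bits $F_K(x)$. As in Appendix E, spread the mass $\pi(y)$ uniformly over $f^{-1}(y)$. Testing the labels of two uniform points shows that the class fractions of $f$ differ negligibly from $\pi$ in mean square. We may therefore treat polynomially many instances as uniform.

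Rounding rewards toward zero to multiples of $1/k$ changes scores by $O(\ln k)$, so we assume that moderate queries have this form. Define
$$\tau(w)=\max\{\mathbb E_qw:L(q)\le(1-4\eta)k\}.$$
This is a convex program in the marginals on the query's points. A value $\hat\tau(w)\in[\tau(w),\tau(w)+1]$ can be computed in polynomial time.

Let $\Lambda(w,x)$ be the circuit that outputs $f(x)$ if $w$ is moderate and
$$w(f)\ge\hat\tau(w)+k/\ln k,\tag{8}$$
and outputs $\bot$ otherwise. We pad it to a fixed polynomial size that, for large $k$, accommodates all the circuits below. The solver contains $P=i\mathcal O(\Lambda)$. If (8) holds, it returns $x\mapsto P(w,x)$, which equals $f$.

Otherwise the solver draws a fresh key of $\lfloor\sqrt k\rfloor$ bits for another pseudorandom function. This function assigns every point to one of $\lfloor(1-\eta)k/\ln k\rfloor$ buckets, and gives it $k$ candidate labels drawn from $\pi$. For each bucket, the solver chooses the candidate index that scores best on that bucket. Let $\mathcal H$ consist of $f$ and all classifiers of this form. For large $k$,
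$$|\mathcal H|\le2^{\sqrt k}e^{(1-\eta)k}+1\le e^k.$$

To check the score, first suppose that this second function is truly random, and let $q$ attain $\tau(w)$. Each point contributes a bounded amount to $L(q)$, and the mean contribution of a bucket is at most $(1-3\eta+o(1))\ln k$. By Chernoff's bound, the contribution exceeds $(1-2\eta)\ln k$ with probability $k^{-\Omega(1)}$.

When it does not, Lemma 1 shows that each index attains the bucket's share of $\mathbb E_qw$ with probability $\Omega(k^{-1+\eta})$. So each bucket falls short with probability $k^{-\Omega(1)}$. Bucket sizes have polylogarithmic second moments, so by Cauchy–Schwarz the expected total shortfall is $k^{1-\Omega(1)}$.

The score is thus at least $\tau(w)-o(k)\ge w(f)-o(k)$ with probability $1-o(1)$. The first of these inequalities can be tested efficiently, so it also holds with the pseudorandom function. Hence we have a solver.

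### F.3 The Solver Does Not Help

Add two uniform test points and their labels to the learner's view. We show that this extended view is indistinguishable, up to $o(1)$, from an *ideal* one in which the test labels are independent draws from $\pi$, independent of everything else. This suffices, because
$$\mathbb E\big(\Pr(h=a,f=y)-\Pr(h=a)\pi(y)\big)^2=\mathbb E\prod_{j=1,2}\mathbf 1\{h(x_j)=a\}\big(\mathbf 1\{f(x_j)=y\}-\pi(y)\big),$$
and the right side vanishes in the ideal view.

**Step 1: groups.** Replace the $mn+2$ sampled points by $\phi(1),\dots,\phi(mn+2)$ for a pseudorandom permutation $\phi$. This change is undetectable, since $P$ does not contain $\phi$. From now on, circuits may use $\phi^{-1}$.

Partition the domain into *groups*: the $n$ tuples, the two test points, and a singleton for every other point. A test point has feedback $Z=Y$, and the other singletons have constant feedback. Name each group by the smallest value $t\in\{0,1\}^d$ of $\phi^{-1}$ on it.

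**Step 2: rejecting concentrated queries.** For $0\le j\le J$, let $\mathbb F_j$ be the field with $2^{d/2^j}$ elements. Identify $\mathbb F_{j-1}$ with $\mathbb F_j^2$ as sets of bit strings. For $j\ge1$, let $r_j$ be a uniform polynomial over $\mathbb F_j$ of degree at most $W$ with zero constant term. Define $e_0(t)=t$ and
$$e_j(t)=v_2-r_j(v_1),\qquad\text{where }e_{j-1}(t)=(v_1,v_2).$$
For a query, let $N_j(v)$ count its points whose group has $e_j(t)=v$, and let $\bar N_j=\max_vN_j(v)$.

The $j$th *filter* list-decodes the weights $N_{j-1}$, deletes the constant terms, and rejects the query if $r_j$ is in the list. We add the filters to the circuit in the order $j=1,\dots,J$. To add filter $j$, first apply a null lock to the list, which leaves the function unchanged. Then replace it by a lock for $r_j$. This is undetectable, since nothing else in the experiment depends on $r_j$ yet.

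The count $N_j(v)$ is the $N_{j-1}$-weight of the graph of $r_j+v$. So a query that passes all filters has $\bar N_j\le(4WM\bar N_{j-1})^{1/2}$ for each $j$. Since $\bar N_0\le m$,
$$\bar N_J\le4WM\,k^{-2^{-J}}=O(M/W^4).\tag{9}$$

**Step 3: writing a secret into the labels.** Let $r_*$ be a uniform polynomial over $\mathbb F_J$ of degree at most $W$. Let $\chi$ be an $M$-wise independent hash function with $k^2$ output bits, and let $K'$ be a new key.

For group $t$, use the bits $F_{K'}(t)\oplus\chi(t)$ to draw the feedback $z_t$. Use the remaining bits to draw a *table* of label vectors $Y_t(\xi)$, for $\xi\in\mathbb F_J$, independently from the posterior given $z_t$. Define the labels of the group to be
$$Y_t\big(r_*(e_J(t))\big).\tag{10}$$

We switch to this rule one group at a time, both in the circuit and in the data. For one switch, hardwire the group's labels, puncture $K$ at its points, and puncture $K'$ at $t$. The function of the circuit is unchanged. Now replace the punctured values by uniform bits. Under either rule, the group's labels and feedback then have the joint law of its scheme, independently of the rest. We can therefore change the rule and undo the preceding modifications. The total distinguishing advantage over all groups is $2^d2^{-k^{\Omega(1)}}$.

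**Step 4: accepted queries reveal the secret.** Let $\mu_x$ be the posterior law of the label of $x$ given its group's feedback, and let $Y_x(\xi)$ be its table entries. With probability $1-o(1)$ over $\chi$, the following two properties hold.

(a) $\sum_x\mathrm{KL}(\mu_x\|\pi)\le(1-4\eta)k$.

(b) For every moderate query on $a\ge W$ points, fewer than $W$ symbols $\xi$ satisfy
$$\sum_x\big(w_x(Y_x(\xi))-\mathbb E_{\mu_x}w_x\big)\ge a/\ln^3k.$$

For (a), the sum has mean $nC+O(1)\le(1-5\eta)k+O(1)$. If $C=0$, it is always $O(1)$. If $C>0$, then $n=O(k)$, and pairwise independence gives variance $O(k)$. Chebyshev's inequality proves (a).

For (b), fix a query and $W$ symbols. At most $M$ groups are involved, so their random bits are independent. Condition on their feedback and sum the displayed expression over the $W$ symbols. The terms indexed by a group and a symbol are independent and centered, and their squared ranges sum to at most $4maW\ln^2k$. By Hoeffding's inequality, all $W$ symbols qualify with probability $\exp(-\Omega(aW/\ln^8k))$. There are $\exp(O(a\ln^2k))$ choices of query and symbols, so a union bound proves (b).

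Assume (a) and (b), and consider a query that passes the filters and satisfies (8). By (a), $\mathbb E_\mu w\le\tau(w)$, so
$$w(f)-\mathbb E_\mu w\ge k/\ln k.$$
Split its points into blocks according to $v=e_J(t)$. Call a block *strong* if $N_J(v)\ge W$ and it contributes at least $N_J(v)/\ln^3k$ to the left side. The other blocks contribute at most $2^{b+1}W\ln k+M/\ln^3k=o(k/\ln k)$. Each point contributes at most $2\ln k$, so the strong blocks contain at least $k/(4\ln^2k)$ points.

For each block $v$, select the $W$ symbols $\xi$ with the largest score $\sum_xw_x(Y_x(\xi))$ on that block. Give each selected pair $(v,\xi)$ the weight $N_J(v)$. By (b) and (10), the pair $(v,r_*(v))$ is selected for every strong block. Thus the graph of $r_*$ has weight at least $k/(4\ln^2k)$. By (9), the decoding threshold is at most
$$2\,(W^2\bar N_JM)^{1/2}=O(M/W)=o(k/\ln^2k).$$
Hence list decoding returns $r_*$. Computing this list does not use $r_*$.

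**Step 5: removing the secret.** Consider the circuit that computes the list of Step 4 and tests its members with a lock for $r_*$. If none opens the lock, it outputs $\bot$. Otherwise it uses the member found to compute the labels (10), and behaves as the circuit of Step 3. Under (a) and (b) the two circuits are equivalent, so we may exchange their obfuscations.

The feedback values do not depend on $r_*$, so $r_*$ now occurs only in its lock. Replace that lock by a null lock. The circuit then always outputs $\bot$, and we may replace $P$ by an obfuscation of the constant circuit. Finally, $K'$ no longer occurs in $P$, so we may replace $F_{K'}$ by a random function. The test labels are feedback values, and they are now independent of each other and of everything else. This is the ideal view. ∎

## G Proofs of the Corollaries

**Corollary 1.** The inequality $G\le C+3D$ gives the lower bound on $\theta$. A flipped triplet has labels $(+,-,+)$ or $(-,+,-)$, with probabilities $\pi_+$ and $\pi_-$. Each of its labels thus determines the other two. Let the hint reveal the labels of a flipped triplet with probability $t\in[0,1]$. Then $D=t\pi_+\pi_-H(\pi)$ and $G=C+3D$, which attains the bound in the stated range.

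Fix $\delta>0$. By Theorems 1 and 2, $(1+\delta)k/C+ck$ triplets and three calls suffice for risk $\varepsilon$, with $c$ independent of $\pi_+\in[1/3,2/3]$. Conversely, risk $\varepsilon$ up to a swap implies $|b(h)|\ge1-3\varepsilon$, which is a constant advantage. So by Theorem 3, $(1-\delta)k/C$ triplets require exponential cost. Since $C\sim\frac23\Delta^2$, the term $ck$ is of lower order as $\Delta\to0$. ∎

**Corollary 2.** Part 1 is Corollary 1 with $C=0$.

For part 2, $C=0$ by symmetry. Put $p=1+2\rho^2$. Let $\tilde Y$ be the noisy labels and $T_\rho$ the noise operator. Given $Z=z$, each $\tilde Y_i$ is uniform, and $Y$ arises from $\tilde Y$ by the same independent noise. Hölder's inequality and the bound $\|T_\rho g\|_3\le\|g\|_p$ of Bonami (1970) give, for $g_i\ge0$,
$$\mathbb E_{P_z}\prod_ig_i(Y_i)\le\prod_i\|T_\rho g_i\|_3\le\prod_i\|g_i\|_p.$$
Take $g_i=(Q_i/\pi)^{1/p}$, so that the right side is one. The variational formula for relative entropy yields $\mathrm{KL}(Q\|P_z)\ge\frac1p\sum_i\mathrm{KL}(Q_i\|\pi)$. Hence $D\ge G/p$ for every hint.

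For the converse, let $S=Y_a-Y_b+Y_c$. On flipped triplets, let $U=\pm1$ with probabilities $(1\pm tS)/2$, and let $U$ be constant otherwise. Given a flip, $\mathbb ES=0$, $\mathbb ES^2=3p$ and $\mathbb E[S\mid Y_i]=\pm pY_i$. As $t\to0$, we get $D\sim3pt^2/8$ and $G\sim3p^2t^2/8$. So $D/G\to1/p$.

For part 3, any $m-1$ labels are independent and uniform given $Z$. Thus $C=0$, and $\sum_{i\ne j}I(Y_i;U\mid Z)\le D$ for each $j$. Summing over $j$ gives $(m-1)G\le mD$, with equality for $U=Y$.

For part 4, $C=\lambda\ln2$. Given $Z$, the fourth label is independent of the triplet's labels, so
$$G-C\le3I(Y_a,Y_b,Y_c;U\mid Z)+I(Y_4;U\mid Z)\le3D.$$
The hint used for Corollary 1 attains equality. ∎
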